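# A tempered multiclass loss whose stationary points are all robust to adversarial label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a smooth, parameter-free loss for multiclass classification whose stationary points all tolerate adversarial label noise. The classifier has one weight vector per pair of classes. The loss is $-\log\exp_2(-\Gamma(\mathbf a))$, where $\exp_2$ is a heavy-tailed exponential and $\Gamma$ is a maximum smoothed by the Tsallis entropy.

Let the instances be log-concave, or heavy-tailed like a Student distribution of finite variance. Let the labels be arbitrary, and let the best linear classifier have error $\eta$. If $\eta$ is small relative to the class frequencies, then **every stationary point has error $O(\eta)$**, with a constant independent of the dimension and of the number of classes. For $C$ balanced classes and log-concave instances this holds when $\eta\lesssim 1/(C^2\log C)$, and the error is $O(\eta\,C\log C)$ for all $\eta$. Gradient descent attains these bounds in polynomial time. For two classes, we also prove an $O(\eta)$ bound for the bounded two-temperature loss of Amid, Warmuth and Srinivasan, and show that it fails when $t_1+t_2<2$.

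## 1 Introduction

Let $(\mathbf x,c)$ be a random example with instance $\mathbf x\in\mathbb R^d$ and label $c\in\{1,\dots,C\}$. A classifier with parameters $\mathbf W$ is usually trained by running a gradient method on the expected surrogate loss
$$\mathcal L(\mathbf W)=\mathbb E\,\xi(\mathbf x,c\mid\mathbf W),$$
or on a regularized empirical version of it. We make no assumption about the labels. An adversary may corrupt those of small margin, those of large margin, or any others. The aim is an error comparable to the error $\eta$ of the best linear classifier.

Convex losses fall short of this aim. Random noise defeats them on worst-case instances [12]. Under adversarial noise their minimizers can have error $\Omega(\eta\log(1/\eta))$ on log-concave instances, and polynomially more on heavy-tailed ones [10]. Ding and Vishwanathan [11] bend the logistic loss with a heavy-tailed exponential, and Amid, Warmuth and Srinivasan [1] add a second temperature that makes it bounded. The experiments in [1] show that local search on this loss is robust, while the consistency theorem there concerns the global minimizer over all functions. This leaves open whether a fixed loss can be robust *at every point where local search may stop*.

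The closest result is due to Diakonikolas, Kontonis, Tzamos and Zarifis [10]. For two classes and halfspaces through the origin, they show that the stationary points of a sigmoid loss on the unit sphere are accurate up to sign. The width of the sigmoid must be matched to the unknown $\eta$.

Other guarantees come from purpose-built algorithms. For two classes, error $O(\eta)$ is achievable for halfspaces through the origin [2], including under some heavy-tailed distributions [3], and for affine halfspaces under log-concave distributions [16]. For $C$ classes and Gaussian instances, Diakonikolas, Iakovidis and Ma [7] obtain $\tilde O(C^{3/2}\sqrt\eta)$, with linear dependence on $\eta$ if $C=3$ or the target is geometrically regular. The best fully polynomial-time guarantee we know for log-concave instances is $\tilde O(C\eta)$, which Diakonikolas, Kane and Ma [8] obtain by boosting and recursive partitioning. Error $\eta+\epsilon$ is out of reach for efficient statistical query algorithms [9].

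Our contributions are the following.

- We define a multiclass loss with nothing to tune and prove that all its stationary points have error $O(\eta)$ when no class is too rare (Theorem 8). The constant depends on neither $d$ nor $C$. The instances need not be centered or isotropic, and the target needs no margin or regularity.
- We extend this to the regularized empirical loss (Corollary 9). For balanced classes and $\eta\lesssim1/(C^2\log C)$, gradient descent thereby improves the $\tilde O(C\eta)$ of [8] to $O(\eta)$. It also handles heavy-tailed instances.
- For two classes, we prove an $O(\eta)$ bound for the original loss of [1] in a triangle of temperatures (Theorem 5). Boundedness without a sufficiently heavy tail does not suffice.

## 2 Tsallis Entropy and Tempered Concavity

The tempered logarithm and exponential are
$$\log_t x=\frac{x^{1-t}-1}{1-t},\qquad \exp_t x=[1+(1-t)x]_+^{1/(1-t)} .$$
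In particular $\exp_2(-u)=1/(1+u)$. The Tsallis entropy of a probability vector at temperature $2$ is $H_2(\mathbf q)=1-\|\mathbf q\|^2$. Our assumption on the instances is a tempered form of log-concavity.

**Definition 1.** A finite measure on $\mathbb R^d$ has *index* $\nu>0$ if it has a density $V^{-(d+\nu)}$ with $V:\mathbb R^d\to(0,\infty]$ convex. Equivalently, $\log_t$ of the density is concave for $t=1+1/(d+\nu)$.

Index $\nu$ implies every smaller index and is preserved by restriction to a convex set. Log-concave densities have every index. A multivariate Student distribution with $\nu$ degrees of freedom has index $\nu$.

Borell [5] proved that a measure $\omega$ of index $\nu$ satisfies
$$\omega\big(sA+(1-s)A'\big)^{-1/\nu}\le s\,\omega(A)^{-1/\nu}+(1-s)\,\omega(A')^{-1/\nu}\tag{1}$$
for all $s\in[0,1]$ and all convex sets $A,A'$ of positive measure. The next two lemmas are standard facts about such measures, in the form we need.

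**Lemma 2.** *If $\mu$ has index $\nu>1$ and $g\le1$ is concave, then the measure $[g]_+\mu$ has index $\nu-1$.*

*Proof.* Put $s=1/(d+\nu-1)$. On the convex set $\{g>0\}$, the new density raised to the power $-s$ is $V^{1+s}g^{-s}$. The map $(V,g)\mapsto g\,(V/g)^{1+s}$ is jointly convex, increasing in $V$ and decreasing in $g$. Hence the composition is convex. $\square$

**Lemma 3.** *Let $\omega$ have index $\nu$, let $A$ be convex and let $b$ be affine. Suppose $\omega(A)\le m$ and $\omega(A\cap\{0<b\le1\})\ge\theta>0$. Then for $v\ge1$,*
$$\omega\big(A\cap\{b\le1-v\}\big)\le m\Big(\frac{\nu m}{v\theta}\Big)^{\nu}.$$

*Proof.* Call the left side $S(v)$ and assume it is positive. By (1), $S^{-1/\nu}$ is convex on $[0,v]$. Since $S(1)\le S(0)-\theta$ and $S(0)\le m$,
$$S(v)^{-1/\nu}\ge v\big(S(1)^{-1/\nu}-S(0)^{-1/\nu}\big)\ge \frac{v\theta}{\nu}\,m^{-1-1/\nu}.\qquad\square$$

In particular, a measure of index $\nu$ has finite moments of all orders below $\nu$.

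## 3 Pairwise Tempered Regression

Write $\tilde{\mathbf x}=(\mathbf x,1)$. For each pair $i<j$ we keep a weight vector $\mathbf w_{ij}$, and $\mathbf W$ is their concatenation. The activations are
$$a_{ij}=\mathbf w_{ij}^\top\tilde{\mathbf x},\qquad a_{ji}=-a_{ij},\qquad a_{ii}=0 .$$
A positive $a_{ij}$ favors class $i$ over class $j$. Pairwise weights are also used in [7], where it is shown that one vector per class can require super-polynomially large weights even on Gaussian data.

In place of the log-partition function we use
$$\Gamma(\mathbf a)=\max_{\mathbf q}\ \big\{\mathbf q^\top\mathbf a+H_2(\mathbf q)\big\},$$
where $\mathbf q$ ranges over probability vectors. The function $\Gamma$ is convex, and its gradient is the maximizer. This is the Euclidean projection of $\mathbf a/2$ onto the simplex, known as the sparsemax [14, 4]. For each class $i$ define
$$u_i=\Gamma(a_{1i},\dots,a_{Ci}),\qquad \mathbf q_i=(q_{i1},\dots,q_{iC})=\nabla\Gamma(a_{1i},\dots,a_{Ci}).$$
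Thus $u_i(\mathbf x)$ measures how badly class $i$ loses its comparisons, and $q_{ij}(\mathbf x)$ is the share attributed to class $j$.

We predict $\arg\min_i u_i$, breaking ties arbitrarily, and write $\operatorname{err}(\mathbf W)$ for the probability that the prediction differs from $c$. The loss is
$$\xi(\mathbf x,c\mid\mathbf W)=-\log\exp_2(-u_c)=\log(1+u_c).\tag{2}$$
If the activations are tied, so that $a_{ij}=a_i-a_j$, this equals $-\log\exp_2(a_c-\Gamma(\mathbf a))$. That is the loss of [1] at $(t_1,t_2)=(1,2)$, with $\Gamma$ as the normalizer. Applying $\log(1+\cdot)$ to a convex loss for robustness also appears in [15].

The gradient is
$$\nabla_{\mathbf w_{ij}}\mathcal L=\mathbb E\Big[\frac{\mathbb I_{c=j}\,q_{ji}-\mathbb I_{c=i}\,q_{ij}}{1+u_c}\ \tilde{\mathbf x}\Big].\tag{3}$$
Following [1], we call $1/(1+u_c)$ the *importance factor*. Since $\sum_j q_{cj}a_{jc}=u_c-H_2(\mathbf q_c)$, we also have
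$$\langle\nabla\mathcal L(\mathbf W),\mathbf W\rangle=\mathbb E\Big[\frac{u_c-H_2(\mathbf q_c)}{1+u_c}\Big].\tag{4}$$

**Remark 4.** The following properties hold.

1. Each $u_i$ is a nonnegative convex function of $\mathbf x$.
2. At each $\mathbf x$, at most one class has $u_i<1/2$.
3. $0\le H_2(\mathbf q_i)\le\min\{1,\,2(1-q_{ii})\}$.
4. Each $q_{ij}$ is the positive part of a concave function of $\mathbf x$.

*Proof.* Convexity is inherited from $\Gamma$, and putting all of $\mathbf q$ on $i$ gives $u_i\ge0$. If $a_{ji}\ge0$ for some $j\ne i$, splitting $\mathbf q$ equally between $i$ and $j$ gives $u_i\ge1/2$. Together with $a_{ji}=-a_{ij}$, this proves the second property. The third follows from $H_2(\mathbf q_i)\le1-q_{ii}^2$.

For the fourth, the maximizer in $\Gamma(\mathbf a)$ has entries $[a_j-\tau(\mathbf a)]_+/2$, where $\tau(\mathbf a)$ makes them sum to one. The epigraph of $\tau$ is the convex set $\{(\mathbf a,s):\sum_j[a_j-s]_+\le2\}$, so $\tau$ is convex. $\square$

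## 4 Binary Classification

We first treat the original loss of [1], where the mechanism is easiest to see. Let $c\in\{\pm1\}$, $z=c\,\mathbf w^\top\mathbf x$, $t_1>0$ and $t_2>1$. The prediction is $\operatorname{sign}(\mathbf w^\top\mathbf x)$ and the loss is $-\log_{t_1}p(z)$. Here $p(z)=\exp_{t_2}(z/2-G_{t_2}(z))$, and $G_{t_2}$ is the even function for which $p(z)+p(-z)=1$.

These definitions give $p(-z)^{1-t_2}-p(z)^{1-t_2}=(t_2-1)z$. Hence the negative derivative of the loss is
$$\phi(z)=\frac{p(z)^{t_2-t_1}\,p(-z)^{t_2}}{p(z)^{t_2}+p(-z)^{t_2}} .$$
Put $\alpha=1/(t_2-1)$ and $\kappa=\alpha(t_2-t_1)$. In this section, implied constants depend only on the temperatures. For $z\ge0$ we have $p(-z)\asymp(1+z)^{-\alpha}$, and so
$$\phi(z)\asymp(1+z)^{-1-\alpha},\qquad\phi(-z)\asymp(1+z)^{-\kappa}.\tag{5}$$

**Theorem 5.** *Let $d\ge2$, let $\mathbf x$ have a log-concave density with mean zero, and suppose some halfspace through the origin has error at most $\eta$.*

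1. *If $t_1\le1$, $t_2<2$ and $t_1+t_2>2$, every stationary point of the expected loss has error $O(\eta)$.*
2. *If $t_1+t_2<2$, then for every $\eta\in(0,1)$ there is such a distribution, with Gaussian instances, that has a stationary point of error at least $(1-\eta)/2$.*

The bounded loss plotted in [1], with $(t_1,t_2)=(0.6,1.6)$, falls under the first part. The second part is proved in Appendix A.

*Proof of part 1.* The hypotheses say that $\alpha>1$ and $1\le\kappa<2$. Stationarity is invariant under invertible linear maps, so assume that $\mathbf x$ is isotropic. Let $\mathbf w$ be stationary, and put $R=\|\mathbf w\|$ and $h=1/(1+R)$.

Choose orthonormal coordinates in which $\mathbf w^\top\mathbf x=Rx_1$ and the given halfspace is the sign of $b=x_1\cos\vartheta+x_2\sin\vartheta$, where $\vartheta$ is the angle between the two normals. If $\mathbf w=0$, take $\vartheta=0$. The density of $(x_1,x_2)$ is bounded below on a disc of constant radius about the origin and decays exponentially, with absolute constants [13, 10]. Call an example *clean* if $cb\ge0$.

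We first show that $\vartheta\lesssim\eta$ or $\vartheta\lesssim h$. Suppose that $R\vartheta\ge1$ and that $\vartheta/\eta$ is sufficiently large. The region where $x_1b<0$ and $|x_1|\asymp\vartheta$ has probability $\gtrsim\vartheta$, and at least half of it is clean. Stationarity along $\mathbf w$ gives $\mathbb E[z\phi(z)]=0$. Comparing the negative and positive parts,
$$\vartheta\,(R\vartheta)^{1-\kappa}\lesssim\frac1R\int_0^\infty z\phi(z)\,dz\lesssim\frac1R .$$
Since $\kappa<2$, this forces $R\vartheta\lesssim1$, which proves the claim.

Next we show that $\vartheta\lesssim h$ implies $h\lesssim\eta$. Suppose that $\eta/h$ is sufficiently small. Stationarity gives $\mathbb E[\phi(z)\,cb]=0$. Clean examples contribute nonnegatively. Those with $|x_1|\le h$ and $|b|\gtrsim h$ have probability $\gtrsim h$, so the clean contribution is $\gtrsim h^2$.

On the other hand, (5) and $\kappa\ge1$ give
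$$\phi(z)|b|\lesssim\frac{|x_1|+h|x_2|}{1+R|x_1|}\le h+hY,\qquad Y=\frac{|x_1|+|x_2|}{1+R|x_1|},$$
and $\mathbb EY^2\lesssim h$. By the Cauchy–Schwarz inequality, used as in [10], the other examples contribute $O(h\eta+h\sqrt{h\eta})$ in absolute value. This is too small to cancel the clean contribution.

Hence $\vartheta\lesssim\eta$ in every case. If $\mathbf w\ne0$, its error is at most $\eta+O(\vartheta)=O(\eta)$. If $\mathbf w=0$, then $1=h\lesssim\eta$. $\square$

The heavy tail lets misclassified points shrink the weights until the band around the decision boundary holds about as much probability as the error. If that is much more than $\eta$, the adversary cannot control the band. With many classes the boundaries are facets of arbitrary shape and size, so the planar estimates above are no longer available.

## 5 Implications of the Importance Factor

A corrupted point far from a facet can have much greater leverage than the clean points near it. The next lemma shows that the factor $1/(1+u)$ compensates for this, whatever the shape of the facet. Its proof contracts the distant points toward the clean ones and applies (1).

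**Lemma 6.** *Let $\omega$ have index $\sigma>1$, let $u\ge0$ be convex and let $b$ be affine. Suppose that for some $U\ge0$, $\theta>0$ and $\rho\ge1$,*
$$\omega\{u\le U,\ 0<b\le1\}\ge\theta,\qquad\omega\{u\le U+1\}\le\rho\theta .$$
*Then every measure $\omega'\le\omega$ of total mass at most $\zeta\theta$, with $0<\zeta\le1$, satisfies*
$$\int\frac{[-b]_+}{1+u}\,d\omega'\le\frac{4\sigma^2}{\sigma-1}\,\rho^{1+1/\sigma}\,\zeta^{1-1/\sigma}\,\theta .$$

*Proof.* Put $r_0=4\sigma\rho^{1+1/\sigma}$ and fix $r\ge r_0$. Define the convex sets
$$A_0=\{u\le U,\ 0<b\le1\},\qquad A_k=\{1+u\le2^k,\ b\le-2^{k-1}r\}\quad(k\ge1).$$
The sets $A_k$ with $k\ge1$ cover $\{b\le-r(1+u)\}$. By convexity of $u$,
$$2^{-k}A_k+(1-2^{-k})A_0\ \subseteq\ T:=\{u\le U+1,\ b\le1-r/2\}.$$
Lemma 3 gives $\omega(T)\le\rho\theta\,(2\sigma\rho/r)^\sigma=\theta\,(r_0/(2r))^\sigma$. If $\omega(A_k)>0$, then (1) yields
$$\frac{2r}{r_0}\,\theta^{-1/\sigma}\le\omega(T)^{-1/\sigma}\le2^{-k}\,\omega(A_k)^{-1/\sigma}+\theta^{-1/\sigma}.$$
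Since $r\ge r_0$, it follows that $\omega(A_k)\le2^{-k\sigma}(r_0/r)^\sigma\theta$. Summing over $k$,
$$\omega\{b\le-r(1+u)\}\le(r_0/r)^\sigma\,\theta\qquad(r\ge r_0).$$

Now integrate over $r$, splitting at $r_1=r_0\zeta^{-1/\sigma}\ge r_0$:
$$\int\frac{[-b]_+}{1+u}\,d\omega'\le\zeta\theta\,r_1+\int_{r_1}^\infty(r_0/r)^\sigma\theta\,dr=\frac{\sigma}{\sigma-1}\,\zeta\theta\,r_1 .\qquad\square$$

## 6 Robustness of All Stationary Points

We return to the loss (2) and write $\mu$ for the distribution of $\mathbf x$. We compare against any pairwise disjoint convex sets $D_1,\dots,D_C$, some of which may be empty. Put
$$\eta=\Pr[\mathbf x\notin D_c],$$
and let $\pi\in(0,1]$ be a lower bound on $\Pr[c=i]$ for all $i$ with $D_i\neq\emptyset$.

The decision regions of any classifier $\arg\max_i\mathbf w_i^\top\tilde{\mathbf x}$, with ties broken by index, form such a family. Very rare classes can be charged to $\eta$ by making their regions empty.

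**Definition 7.** A point $\mathbf W$ is *$\delta$-stationary* if $\|\nabla\mathcal L(\mathbf W)\|\le\delta$ and $\langle\nabla\mathcal L(\mathbf W),\mathbf W\rangle\le\delta$. For $B\ge1$, we call $\mu$ *$B$-spread* if $\mu\{|\mathbf v^\top\tilde{\mathbf x}|\le r\}\le Br$ for all unit vectors $\mathbf v$ and all $r>0$.

**Theorem 8.** *Let $\mu$ have index $\nu>2$, let the labels be arbitrary, and put $\Lambda=\pi^{-\nu/(\nu-2)}$. There is a constant $K$, depending only on $\nu$, such that every stationary point of $\mathcal L$ satisfies*
$$\operatorname{err}(\mathbf W)\le K\Lambda\,\eta,\qquad\text{and}\qquad\operatorname{err}(\mathbf W)\le K\eta\quad\text{if }K\Lambda\,\eta\le\pi .$$
*If $\mu$ is log-concave, this holds with $\Lambda=\pi^{-1}\log(2/\pi)$ and an absolute constant $K$.*

*If in addition $\mu$ is $B$-spread and $\delta\le1$, then both bounds hold at every $\delta$-stationary point, up to an additive $KC^2\sqrt{B\delta}$.*

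*Proof.* Put $\epsilon=700\,C^2\sqrt{B\delta}$. For an exactly stationary point take $\delta=\epsilon=0$; spreadness is then not used. For each ordered pair $i\ne j$ define the *flow* $f_{ij}$, and define the total flow $F$ and the soft error $\Theta$, by
$$f_{ij}=\mathbb E\Big[\frac{\mathbb I_{c=i}\,q_{ij}}{1+u_i}\Big],\qquad F=\sum_{i\ne j}f_{ij}=\mathbb E\Big[\frac{1-q_{cc}}{1+u_c}\Big],\qquad\Theta=\mathbb E\Big[\frac{u_c}{1+u_c}\Big].$$
We use stationarity in three directions: the scale of $\mathbf W$, the intercepts, and the separator of one well-chosen pair of classes.

**Step 1: the flow dominates the error.** By (4) and Remark 4,
$$\Theta\le2F+\delta,\qquad\operatorname{err}(\mathbf W)\le\Pr[u_c\ge1/2]\le3\Theta .$$
If $F\le\epsilon$, the error is at most $9\epsilon$ and we are done. So assume $F>\epsilon$. Then
$$C^2\delta<F/700,\qquad\Theta\le3F,\qquad\operatorname{err}(\mathbf W)\le9F.\tag{6}$$

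**Step 2: little mass lies near the boundaries.** Let $m_{ij}=\mathbb E[q_{ij}\,\mathbb I_{u_i\le121}]$ if $D_i\ne\emptyset$, and $m_{ij}=0$ otherwise. This counts instances of all labels. Put $M=\sum_{i\ne j}m_{ij}$ and $K_0=50000$. We claim that
$$M\le K_0F/\pi,\qquad\text{and}\qquad M\le K_0F\quad\text{if }F\le\pi/K_0 .\tag{7}$$

Splitting according to whether $c=i$ gives
$$M\le122F+\sum_{i:\,D_i\ne\emptyset}\Pr[c\ne i,\ u_i\le121].\tag{8}$$
Let $e_i=\Pr[c=i,\ u_i>1/6]+\Pr[c\ne i,\ u_i\le1/3]$. The first terms sum to at most $7\Theta$. The events in the second terms are disjoint and imply $u_c\ge1/2$, so these terms sum to at most $3\Theta$. Thus $\sum_ie_i\le30F$.

Fix $i$ with $D_i\ne\emptyset$, and suppose first that $e_i\le\pi/1500$. Let $P(s)=\mu\{u_i\le s\}$ and $P_0=P(1/6)$. Then $P_0\ge\pi-e_i$, which is positive and at least $1499e_i$. Also $P(1/3)\le P_0+e_i$.

Since $\mu$ has index $1$, inequality (1) shows that $1/P$ is convex on $[1/6,\infty)$. As $121=1/6+725/6$, extrapolation gives
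$$\frac1{P(121)}\ge\frac1{P_0}-\frac{725\,e_i}{P_0^2},\qquad\text{so}\qquad P(121)\le P_0+1450\,e_i .$$
Therefore
$$\Pr[c\ne i,\ u_i\le121]\le e_i+P(121)-P_0\le1500\,e_i .$$

If instead $e_i>\pi/1500$, this probability is at most $1\le1500\,e_i/\pi$. This second case cannot occur when $F\le\pi/K_0$. Substituting into (8) proves (7).

**Step 3: some pair is well behaved on both sides.** Let $\sigma=\nu-1$ and
$$Z_\sigma(\rho)=\Big(\frac{968\,\sigma^2}{\sigma-1}\Big)^{\sigma/(\sigma-1)}\rho^{(\sigma+1)/(\sigma-1)} .$$
In this step and the next we prove that, for every $\rho\ge1$,
$$M\le\rho F/40\quad\Longrightarrow\quad F\le40\,Z_\sigma(\rho)\,\eta .\tag{9}$$

Suppose that (9) fails, and put $\zeta=1/Z_\sigma(\rho)\le1$. Define the distant flow and the corrupted mass of a pair by
$$g_{ij}=\mathbb E\Big[\frac{\mathbb I_{c=i,\ u_i>120}\ q_{ij}}{1+u_i}\Big],\qquad\eta_{ij}=\mathbb E\big[\mathbb I_{c=i,\ \mathbf x\notin D_i}\ q_{ij}\big].$$
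Then $\sum g_{ij}\le\Theta/120\le F/40$ and $\sum\eta_{ij}\le\eta<\zeta F/40$. Call $(i,j)$ *good* if
$$g_{ij}\le\frac{f_{ij}}4,\qquad\eta_{ij}\le\frac{\zeta f_{ij}}4,\qquad m_{ij}\le\frac{\rho f_{ij}}4,\qquad f_{ij}\ge\frac F{10\,C^2}.$$
The pairs violating any one of these conditions carry flow at most $F/10$. So the bad pairs carry at most $0.4F$.

The last coordinate of (3) gives $|f_{ij}-f_{ji}|\le\delta$. Hence the reversals of the bad pairs carry at most $0.4F+C^2\delta$. By (6), these two amounts add up to less than $F$. So there are classes $i,j$ such that both $(i,j)$ and $(j,i)$ are good.

Both $D_i$ and $D_j$ are nonempty. Indeed, $D_i=\emptyset$ would give $\eta_{ij}\ge f_{ij}>0$, and likewise for $D_j$.

**Step 4: this pair has a descent direction.** Since $D_i$ and $D_j$ are disjoint and convex, there is a nonconstant function $b=\mathbf v^\top\tilde{\mathbf x}$ with $\|\mathbf v\|=1$ such that $b\ge0$ on $D_i$ and $b\le0$ on $D_j$. By (3), the derivative of $\mathcal L$ in the direction that adds $b$ to $a_{ij}$ is $-(\Phi_{ij}+\Phi_{ji})$, where
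$$\Phi_{ij}=\mathbb E\Big[\frac{\mathbb I_{c=i}\,q_{ij}\,b}{1+u_i}\Big],\qquad\Phi_{ji}=\mathbb E\Big[\frac{\mathbb I_{c=j}\,q_{ji}\,(-b)}{1+u_j}\Big].$$

We bound $\Phi_{ij}$ from below. Let $E$ be the event that $c=i$, $\mathbf x\in D_i$ and $u_i\le120$, and define $\theta$ by $2\theta=\mathbb E[\mathbb I_E\,q_{ij}]$. Then
$$2\theta\ge f_{ij}-g_{ij}-\eta_{ij}\ge f_{ij}/2 .$$
Consequently $\eta_{ij}\le\zeta\theta$ and $m_{ij}\le\rho\theta$.

Because $\mu$ has a density, there is a $\beta>0$ such that the events $E\cap\{0<b\le\beta\}$ and $E\cap\{b>\beta\}$ each have $q_{ij}$-weighted probability $\theta$. Every example with $\mathbf x\in D_i$ contributes nonnegatively to $\Phi_{ij}$, and the second event alone contributes at least $\beta\theta/121$.

For the examples with $\mathbf x\notin D_i$, let $\omega=q_{ij}\,\mu$. This measure has index $\sigma$ by Lemma 2 and Remark 4. Apply Lemma 6 to the functions $u_i$ and $b/\beta$, with $U=120$ and
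$$\omega'=\mathbb I_{\mathbf x\notin D_i}\Pr[c=i\mid\mathbf x]\ \omega .$$
The measure $\omega'$ has mass $\eta_{ij}$. By the choice of $\zeta$, these examples contribute at least $-\beta\theta/242$. Hence
$$\Phi_{ij}\ge\beta\theta/242>0 .$$
The same argument applied to $(j,i)$ and $-b$ gives $\Phi_{ji}>0$. This contradicts exact stationarity.

In the approximate case, spreadness gives $\theta\le\mu\{|b|\le\beta\}\le B\beta$. Also $\theta\ge F/(40C^2)$. Since $F>\epsilon$,
$$\|\nabla\mathcal L(\mathbf W)\|\ge\frac{F^2}{242\cdot1600\,BC^4}>\delta ,$$
which is again a contradiction. This proves (9).

**Step 5: conclusion.** Note that $(\sigma+1)/(\sigma-1)=\nu/(\nu-2)$. By the first part of (7), we may take $\rho=40K_0/\pi$ in (9). This gives $F=O(\Lambda\eta)$.

If $K\Lambda\eta\le\pi$ with $K$ large enough, it follows that $F\le\pi/K_0$. By the second part of (7), we may then take $\rho=40K_0$, which gives $F=O(\eta)$. Both error bounds now follow from (6).

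If $\mu$ is log-concave, (9) holds for every $\sigma>1$. The choice $\sigma=1+\log\rho$ gives $Z_\sigma(\rho)=O(\rho\log\rho)$ for the two values of $\rho$ above, and hence the stated $\Lambda$. $\square$

The constant is free of $C$ because $\sum_jq_{ij}=1$. Each corrupted example divides its influence among the pairs, whereas with separately trained pairs it would affect $C-1$ of them in full.

## 7 Finite Samples and Runtime

The guarantee carries over to the $L_2$-regularized empirical loss.

**Corollary 9.** *In the setting of Theorem 8, let $\mu$ have mean zero and identity covariance, and let $0<\epsilon\le\pi/2$. Let $\hat{\mathcal L}$ be the average loss on $N$ independent examples with $\|\mathbf x\|^2\le d/\epsilon$, obtained by discarding the others. There are $N$ and $1/\lambda$, polynomial in $d$, $C$ and $1/\epsilon$, such that with probability at least $0.99$ every $\mathbf W$ with*
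$$\|\nabla\hat{\mathcal L}(\mathbf W)+\lambda\mathbf W\|\le\lambda$$
*satisfies both bounds of Theorem 8 up to an additive $O(\epsilon)$, with a larger $K$. Gradient descent from zero finds such a point in polynomially many steps.*

The proof is in Appendix B. Neither the loss nor the algorithm uses the value of $\eta$.

## 8 Conclusions

One fixed tempered loss makes local search robust to adversarial label noise in multiclass classification. Its heavy tail keeps the band around each boundary wide enough, and it cancels the leverage of distant corrupted points. Stationarity therefore provides the localization that earlier algorithms carry out explicitly.

The result has limits. Theorem 8 depends on the class frequencies, which the guarantee of [8] does not. It concerns pairwise weights and a loss of logarithmic growth; for bounded losses we have treated only two classes, and not all temperatures. The adversary controls the labels but not the instances. We have not optimized the constants or the polynomials.

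## A Proof of Theorem 5, Part 2

Here $1+\alpha>\kappa>2$. Let $\mathbf x$ be standard Gaussian, let $\mathbf w=R\,\mathbf e_1$ and put $a=Rx_1$. Write $Q(\mathbf x)=\Pr[c=+1\mid\mathbf x]$. The gradient at $\mathbf w$ is
$$-\mathbb E\big[\big(Q\,\phi(a)-(1-Q)\,\phi(-a)\big)\,\mathbf x\big].$$
Our $Q$ will depend only on $(x_1,x_2)$, so only the first two coordinates of the gradient can be nonzero.

On the strip $|x_1|\le\eta$, set $Q=\phi(-a)/(\phi(a)+\phi(-a))$, which makes the integrand vanish. Outside the strip, set $c=\operatorname{sign}(x_2)$. By (5), the gradient is $O((R\eta)^{-\kappa})=o(R^{-2})$ as $R\to\infty$.

On the box $\{|x_1|\le1/R,\ |x_2|\le1\}$, add to $Q$ the term
$$\frac{s_1\operatorname{sign}(x_1)+s_2\operatorname{sign}(x_2)}{\phi(a)+\phi(-a)} .$$
This changes the gradient by $-(s_1k_1,\,s_2k_2)$, where $k_1\asymp R^{-2}$ and $k_2\asymp R^{-1}$. So some choice of $s_1,s_2=o(1)$ makes the gradient exactly zero. For large $R$ the box lies inside the strip, and $Q$ stays in $[0,1]$ because it was bounded away from $0$ and $1$ on the box.

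The strip has probability at most $\eta$. Thus $\operatorname{sign}(x_2)$ has error at most $\eta$, while $\mathbf w$ misclassifies half of the mass outside the strip. $\square$

## B Proof of Corollary 9

*Spreadness.* Let $b=\mathbf v^\top\tilde{\mathbf x}$ with $\|\mathbf v\|=1$, so that $\mathbb Eb^2=1$. The case of constant $b$ is trivial. Otherwise suppose $\theta=\mu\{|b|\le r\}>0$. Lemma 3, applied to $(r\pm b)/(2r)$, gives
$$\mu\{|b|\ge2rv\}\le2\big(\nu/(v\theta)\big)^\nu\qquad(v\ge1).$$
Since $\nu>2$, integration gives $1=\mathbb Eb^2=O(r^2/\theta^2)$. So $\mu$ is $O(1)$-spread, with a constant depending on $\nu$. For log-concave $\mu$ use $\nu=3$.

*Truncation.* The ball $\|\mathbf x\|^2\le d/\epsilon$ has probability at least $1-\epsilon$. Conditioning on it preserves the index, at most doubles $\eta$, at most halves $\pi$, and changes every error by at most $\epsilon$. From now on $\mathcal L$ refers to the conditioned distribution. For some $B=O(\sqrt{d/\epsilon})$, this distribution is $B$-spread and satisfies $\|\tilde{\mathbf x}\|\le B$. Set $\lambda=\epsilon^4/(B^2C^8)$.

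*Uniform convergence.* The map $\nabla\Gamma$ is $\tfrac12$-Lipschitz and has norm at most one. Hence the gradient of each example's loss has norm at most $B$ and is $2B^2$-Lipschitz in $\mathbf W$. For fixed $\mathbf W$, the bounded differences inequality [6] gives
$$\Pr\big[\|\nabla\hat{\mathcal L}-\nabla\mathcal L\|>B/\sqrt N+s\big]\le e^{-Ns^2/(2B^2)} .$$
Take a union bound over a $\lambda/(8B^2)$-net of the ball $\|\mathbf W\|\le2/\sqrt\lambda$. With $N=O\big(B^2\lambda^{-2}C^2d\log(B/\lambda)\big)$, we get $\|\nabla\hat{\mathcal L}-\nabla\mathcal L\|\le\lambda$ on the whole ball with probability at least $0.99$.

*Stationarity.* Let $\mathbf W$ be as in the corollary. The empirical version of (4) gives $\langle\nabla\hat{\mathcal L},\mathbf W\rangle\ge-1$. Hence $\lambda\|\mathbf W\|^2\le1+\lambda\|\mathbf W\|$, and so $\|\mathbf W\|\le2/\sqrt\lambda$.

It follows that $\|\nabla\mathcal L(\mathbf W)+\lambda\mathbf W\|\le2\lambda$. Thus $\mathbf W$ is $\delta$-stationary with $\delta=4\sqrt\lambda\le1$. Since $C^2\sqrt{B\delta}=2\epsilon$, Theorem 8 gives the error bounds.

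*Runtime.* The function $\hat{\mathcal L}+\frac\lambda2\|\mathbf W\|^2$ is nonnegative, is less than $1$ at zero, and has a $3B^2$-Lipschitz gradient. With step size $1/(3B^2)$, each step taken at a gradient of norm above $\lambda$ lowers it by at least $\lambda^2/(6B^2)$. There are therefore at most $6B^2/\lambda^2$ such steps. $\square$
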